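# The Sample Complexity of Learning Nash Equilibria with Optimal Social Welfare from Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon Markov games with unknown transitions in which each agent has a logical specification. Jothimurugan, Bansal, Bastani and Alur gave a learning algorithm whose output, if there is one, is an $\epsilon$-Nash equilibrium. They left open any guarantee on its social welfare. We give an algorithm that, with high probability, returns an $\epsilon$-Nash equilibrium whose welfare is at most $\delta$ below that of every $(\epsilon-\delta)$-Nash equilibrium, including randomized and history-dependent ones. With $S$ states, $A$ joint actions and horizon $H$, it uses
$$\tilde O\left(\frac{SAH^2}{\delta^2}\,\min\Big\{S,\ 1+\frac1{\delta\sqrt H}\Big\}\right)$$
samples. For games whose transitions may depend on time, we prove a lower bound that matches this in $S$, $A$, $H$ and $\delta$ up to logarithmic factors, already for two agents.

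## 1 Introduction

Reinforcement learning (RL) produces controllers for systems whose dynamics can only be simulated. When agents with separate goals share such a system, a planner wants a joint policy that no agent wishes to abandon and that meets as many goals as possible.

Jothimurugan, Bansal, Bastani and Alur [1] formalized this as maximizing social welfare over $\epsilon$-Nash equilibria, with one specification per agent. Their main result (Theorem 6 of [1] and its corollary) is a soundness guarantee. After
$$O\big(S^3|M|^2Q_{\max}^4AH^4\delta^{-2}\log(SA/p)\big)$$
samples, with probability $1-p$, any policy their algorithm returns is an $\epsilon$-Nash equilibrium. Here $|M|$ is the memory size of the candidate policies and $Q_{\max}$ is the size of the largest specification automaton. The candidates are chosen heuristically, so the algorithm may return nothing or may miss much better equilibria. The authors name the missing welfare guarantee as a limitation.

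Our contributions are the following.

- **Optimal welfare.** Our algorithm is sound and complete, and it competes with equilibria of arbitrary memory (Theorem 1). For a fixed number of agents and actions, it runs in time polynomial in $S$, $H$, $1/\delta$ and the automaton sizes.
- **Fewer samples.** With the simulator access assumed in [1], it uses $\tilde O(SA(H^2/\delta^2+H^{3/2}/\delta^3))$ samples, which is linear in $S$. A second version needs only episodes from the initial state, and uses $\tilde O(S^2AH/\delta^2)$ samples on the games of [1].
- **A matching lower bound.** For time-dependent transitions, the better of the two versions is minimax optimal (Theorem 5). In particular, the term $H^{3/2}/\delta^3$ is necessary.

*Motivating example.* Two cars meet repeatedly at a junction, and each wants to go first in most meetings. A random signal with many nearly equally likely values tells them who yields. Either driver may quit the arrangement at any time, and the first stays only if he has a slight advantage. The planner could occasionally give him one extra signal value, but the second driver would quit on exactly those occasions. Instead the planner must give him the more likely half of the values. This requires learning the signal distribution in fine detail, although each driver cares about a single probability.

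### 1.1 Related Work

*Learning equilibria from specifications.* The closest later work is by He and Parker [2]. For two players with known transition supports, they learn a near-welfare-optimal approximate equilibrium from $\tilde O(R_{\max}^2H^4S^2A/(p_{\rm reach}\delta^2))$ episodes. Here $R_{\max}$ bounds the rewards, and every relevant state-action pair must be reachable with probability at least $p_{\rm reach}$. They consider stationary subgame-perfect profiles, whereas we keep the equilibrium notion of [1]. We need no reachability or support assumption. Adalat et al. [3] give conditional convergence guarantees and satisfaction certificates for temporal objectives. We know of no earlier bound for welfare-optimal Nash equilibria that is linear in $S$, and no lower bound of order $\delta^{-3}$.

*Single-agent RL.* With time-dependent transitions and per-step rewards in $[0,1/H]$, $\tilde O(SAH^2/\delta^2)$ samples suffice for one agent [4]. Our problem is therefore strictly harder. Lin and Zhang [5] learn a model for all history-dependent rewards, with leading term $\tilde O(S^5A^3H^2/\delta^2)$ episodes. Section 5 uses the inverse-count bonus of Ménard et al. [6] and attains the episode count that Zhang et al. [7] obtained for Markovian rewards. Related Hellinger comparisons appear in [8, 9].

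*Equilibria in known games.* Recursion over sets of continuation values goes back to Abreu et al. [10]. Gan and Majumdar [11] use it for correlated equilibria, and trimming such sets to a grid is standard [12].

*Techniques.* We borrow four further ideas. Lemma 3 is a form of the Shapley–Folkman lemma [13]. Carrying an error forward under a potential follows Blackwell [14] and the removal of public randomization by Fudenberg and Maskin [15]. Blaming one agent for an unlikely history is inspired by Alon et al. [16]. The lower bound uses paired perturbations [17] and moment matching, as in tolerant testing [18].

## 2 Preliminaries

### 2.1 Markov Game

An $n$-agent game has a known state set $\mathcal S$, joint actions $\mathcal A=\prod_iA_i$, horizon $H$, initial state $s_0$, and unknown transitions $P_h(\cdot\mid s,a)$ for $0\le h<H$. It is *stationary* if $P_h$ does not depend on $h$, as in [1]. Put $S=|\mathcal S|$, $A=|\mathcal A|$ and $m=\sum_i|A_i|$.

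A policy $\pi_i$ maps histories $\zeta=s_0a_0\cdots s_h$ to distributions on $A_i$. Agents randomize independently and have no correlation device. A *sample* is one draw of a successor state, so an episode costs $H$ samples. For stationary games, the following is implied by Assumption 1 of [1].

**Assumption 1.** Once $s$ has been observed at time $h$, the learner can sample $P_h(\cdot\mid s,a)$ for every $a$.

### 2.2 Specification Language

Agent $i$ has a SPECTRL specification $\phi_i$. It is built from state predicates $b$ using `achieve` $b$ (eventually $b$), $\phi$ `ensuring` $b$ ($\phi$ and always $b$), sequencing $\phi;\phi'$, and `or`.

Our algorithm needs only a deterministic automaton that reads the visited states and whose last state determines which $\phi_i$ hold. The product of the automata in [1, Appendix B.2] is one. Let $Q$ be its state set.

### 2.3 Nash Equilibrium and Social Welfare

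Let $J_i(\pi)$ be the probability that $\phi_i$ holds under $\pi$, and let $B_i(\pi)=\max_{\pi_i'}J_i(\pi_{-i},\pi_i')$. The joint policy $\pi$ is an *$\epsilon$-Nash equilibrium* if $B_i-J_i\le\epsilon$ for all $i$. Its *welfare* is $\frac1n\sum_iJ_i$. With $d=2n$, its *profile* is
$$v^\pi=(J_1,\dots,J_n,1-B_1,\dots,1-B_n)\in[0,1]^d.$$

**Definition 1.** For $0<\delta\le\epsilon<1$, an *$(\epsilon,\delta)$-solution* is an $\epsilon$-Nash equilibrium whose welfare is at least that of every $(\epsilon-\delta)$-Nash equilibrium, minus $\delta$.

The game is finite, so exact equilibria exist and the comparison class is nonempty.

Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to each coordinate. We write $Pf=\sum_sP(s)f(s)$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $n$ and $\log(SAH|Q|/(\delta p))$.

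## 3 Overview

A *node* is a triple $(h,s,q)$ of time, state and automaton state. At each node we keep a *menu* of vectors from the grid $G=\eta\mathbb Z^d\cap[0,1]^d$, where $1/\eta$ is an integer. Each entry comes with a continuation policy. The entry is *valid* if that policy's profile dominates it.

**Algorithm 1.**

1. At time $H$, each menu contains only the profile determined by $q$.
2. For $h=H-1,\dots,0$ and each node, compute a set of continuations for each joint action. Combine them into a menu.
3. Among the root entries $u$ with $1-u_i-u_{n+i}\le\epsilon-\delta/2$ for all $i$, choose one that maximizes $\sum_{i\le n}u_i$. Return its policy.

The returned policy remembers only the node and a menu entry. Continuations depend on the observed joint action, so punishments need no separate phase. Step 2 has two implementations, given in Sections 4 and 5.

**Theorem 1.** *With probability at least $1-p$, Algorithm 1 returns an $(\epsilon,\delta)$-solution. It uses*

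- *(a) $\tilde O\big(SA(H^2/\delta^2+H^{3/2}/\delta^3)\big)$ samples under Assumption 1;*
- *(b) $\tilde O(S^2AH^2/\delta^2)$ samples from episodes alone, and $\tilde O(S^2AH/\delta^2)$ if the game is stationary.*

The proof is assembled in Appendix C.

## 4 Menu Construction

### 4.1 Combining Continuations

For independent mixed actions $x=(x_1,\dots,x_n)$ and vectors $y=(y_a)_{a\in\mathcal A}$ in $\mathbb R^d$, define
$$\Phi(x,y)_i=\sum_ax(a)\,y_{a,i},\qquad \Phi(x,y)_{n+i}=\min_{a_i}\sum_{a_{-i}}x_{-i}(a_{-i})\,y_{a,n+i}.$$
This map is monotone in $y$, and adding one vector to every $y_a$ adds it to $\Phi$.

Let $v(\zeta)$ be the profile of $\pi$ when play resumes from $\zeta$. Let $v(\zeta,a)$ be the mean of $v(\zeta as')$ over the successor $s'$. Backward induction for best responses gives
$$v(\zeta)=\Phi\big(\pi(\zeta),(v(\zeta,a))_a\big).\tag{1}$$

An *option* for a joint action is a vector in $[0,1]^d$ together with a choice of menu entry at every successor node. It is valid if the expected profile of the chosen policies dominates the vector.

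**Lemma 1.** *From finite nonempty option sets $Y_a$ one can compute a menu such that, for every $x$ and all $y_a\in Y_a$, some entry dominates $\Phi(x,y)-3\eta$. If the options are valid, so is the menu.*

### 4.2 Learning Options

There are exponentially many ways to choose one entry per successor, so choosing on the data overfits. We therefore do not try to reproduce each achievable vector. We minimize a smooth maximum of the shortfall and pass the remaining error to the next step.

Fix $0<t\le1/(32d)$, and put $\kappa=t/H$, $\eta=1/\lceil d/\kappa\rceil$ and
$$F(w)=t\ln\sum_ke^{w_k/t}.$$
Given nonempty sets $V(s)\subseteq G$, a *selection* is a map $f$ with $f(s)\in V(s)$ for all $s$.

**Theorem 2.** *Let $P$ be an unknown distribution on $\mathcal S$. Using*
$$O\Big(\big(H/t^2+\sqrt H/t^3\big)\big(d^2\log(S/\eta)+\log(1/p')\big)\Big)$$
*samples, one can compute a list of pairs $(f,z)$, each a selection and a vector, such that the following hold with probability at least $1-p'$.*

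1. *Every listed pair satisfies $z\le Pf$.*
2. *For every selection $g$, every $y\in G$ and every $\tau\in\mathbb R^d$, some listed pair satisfies*
$$F(\tau-z)\le F(\tau-Pg)+t\,P\|g-y\|^2+O(d^2\kappa).$$

The errors that may be passed on form the finite set
$$\mathcal W=\{w\in\eta\mathbb Z^d:\ F(w)\le0,\ w\ge-\lceil\ln(d/\eta)\rceil\}.$$

**Definition 2.** A vector $\gamma$ is *covered* at a node if, for every $w\in\mathcal W$, some menu entry there dominates $\gamma+w$.

At node $(h,s,q)$ and joint action $a$, let $V(s')$ be the set of vectors in $G$ covered at the successor node for $s'$. Apply Theorem 2 to $P_h(\cdot\mid s,a)$. Samples are fresh for each $(h,s,a)$ and shared across $q$.

Every listed $(f,z)$ and every $w\in\mathcal W$ give an option. Its vector is $z+w$, clipped to $[0,1]^d$. At $s'$ it chooses an entry that dominates $f(s')+w$.

### 4.3 Completeness

Theorem 2 charges each step for the variance of all $d$ coordinates. These variances have bounded expected sum when all agents follow $\pi$, but a deviating agent can make the sum large. The proof of the next theorem assigns the excess to one agent, and from then on tracks only that agent's best-response value.

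**Theorem 3.** *If all calls to Theorem 2 succeed, then all menus are valid. Moreover, for every joint policy $\pi$, some root entry dominates $v^\pi-O(n^2t\ln(1/t))$.*

Proofs for this section are in Appendix A.

## 5 Learning from Episodes

Without Assumption 1, we first estimate the whole game. A *row* is a triple $(h,s,a)$, or a pair $(s,a)$ if the game is stationary. Let $N$ be the number of rows.

**Theorem 4.** *From $\tilde O(SN/\xi^2)$ episodes one can compute a game with the following property, with probability at least $1-p$. For every joint policy, the trajectory laws in the estimated and true games are within total variation distance $\xi$.*

The proof is in Appendix B. In particular, all the deviation values in Theorem 6 of [1] are estimated within $\xi$, with no dependence on policy memory or specifications. Algorithm 1 then computes its options directly in the estimated game.

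## 6 Complexity

*Sample Complexity.* The smaller of the two general bounds in Theorem 1 is the bound in the abstract. It cannot be improved.

**Theorem 5.** *There is a constant $C$ such that the following holds for $S,A,H\ge C$, $\delta\le1/C$ and $\delta\le\epsilon\le2\delta$. Consider two-agent games with at most $S$ states, at most $A$ joint actions, horizon $H$, and SPECTRL specifications with $|Q|\le CH^2$. Any algorithm that finds an $(\epsilon,\delta)$-solution with probability $2/3$ in each of them uses, on one of them,*
$$\tilde\Omega\left(\frac{SAH^2}{\delta^2}\min\Big\{S,\ 1+\frac1{\delta\sqrt H}\Big\}\right)$$
*samples in expectation. This holds even if it may sample any $P_h(\cdot\mid s,a)$ at will.*

The proof, in Appendix D, formalizes the motivating example.

*Time Complexity.* There are $O(HS|Q|)$ nodes. Apart from sampling, each call to Theorem 2 takes $(S/\eta)^{O(d^2)}$ operations. Lemma 1 takes $(mA/\eta)^{O(m)}$ operations per option. Counting evaluations of $\exp$ and $\ln$ as single operations, the total is $|Q|(mSAH/\delta)^{O(n^2+m)}$. Time polynomial in $A$ is unlikely to be possible: under the exponential time hypothesis, the problem needs quasi-polynomial time already for bimatrix games [19].

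## 7 Conclusions

Equilibria with near-optimal welfare can be learned from specifications, and we have determined the minimax sample cost for time-dependent games.

Some questions remain. Theorem 5 is proved only for $\epsilon\le2\delta$. Its games become stationary if a clock is added to the state, so the exponent of $\delta$ is also tight in the model of [1]. However, we do not determine the optimal power of $H$ for stationary games. We also do not know whether bound (a) holds without Assumption 1. Finally, our running time is exponential in the number of actions, and we make no claim about practical performance.

## A Menu Construction

### A.1 Two Tools, and Proof of Lemma 1

**Lemma 2.** *Given finite sets $Y_1,\dots,Y_N\subseteq[0,1]^k$, one can list at most $(N^2/\xi+1)^k$ tuples in $\prod_jY_j$ so that the sum of any tuple is within $\xi$ of the sum of a listed one.*

*Proof.* Add the sets one at a time. Keep one partial tuple for each cube of side $\xi/N$ that contains a partial sum. ∎

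*Proof of Lemma 1.* Enumerate the $x$ whose probabilities are multiples of $\eta/m$. Rounding to such an $x$ changes $\Phi$ by at most $\eta$. For fixed $x$, $\Phi$ is a 1-Lipschitz function of the $n+m$ sums in its definition. Apply Lemma 2 to these sums with accuracy $\eta$. Round the resulting values of $\Phi$ down to $G$, and keep one policy for each value. That policy plays $x$ and follows the option of the realized action. Validity follows from (1) and monotonicity. ∎

**Lemma 3.** *Fix nonempty sets $V(s)\subseteq G$ and a map $\chi:G\to\eta^2\mathbb Z^k\cap[0,1]^k$. There is a family of at most $(2S|G|^2+1)^k$ selections, called simple, with the following property. For all weights $P(s)\ge0$ and every selection $g$, there are a simple $f$ and distributions $\mu_s$ on $V(s)$ such that*
$$\sum_sP(s)\,\mathbb E_{\mu_s}\chi=\sum_sP(s)\chi(g(s)),$$
*and $\mu_s$ is the point mass at $f(s)$ for all but at most $k$ states.*

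*Proof.* Give the pairs $(s,v)$ costs $c(s,v)$ that are distinct powers of $Z=k!\,\eta^{-2k}+1$. For $\nu\in\mathbb R^k$, let $f_\nu(s)$ minimize $c(s,v)-\langle\nu,\chi(v)\rangle$, with ties broken in a fixed order. These are the simple selections. Each is determined by the signs of at most $S|G|^2$ affine functions of $\nu$, which gives the count. The sign patterns can be listed by linear programming, adding one function at a time.

For any $\nu$, at most $k$ states have ties. Otherwise take tied pairs $v_j\ne v_j'$ at $k+1$ distinct states $s_j$. By Cramer's rule, the vectors $\chi(v_j)-\chi(v_j')$ have a nontrivial integer dependence with coefficients $|b_j|<Z$. Then $\sum_jb_j(c(s_j,v_j)-c(s_j,v_j'))=0$. This is impossible, because the largest power of $Z$ that occurs outweighs all the others.

Now minimize $\sum_sP(s)\mathbb E_{\mu_s}c(s,\cdot)$ subject to the displayed equality. This linear program is feasible because of $g$. Let $\nu$ be an optimal multiplier of the equality. By complementary slackness, $\mu_s$ is supported on minimizers of $c(s,v)-\langle\nu,\chi(v)\rangle$ whenever $P(s)>0$. Take $f=f_\nu$, and let $\mu_s$ be the point mass at $f(s)$ when $P(s)=0$. ∎

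### A.2 Proof of Theorem 2

The function $F$ is monotone and satisfies $F(w+c)=F(w)+c$ for scalars $c$. Its gradient is a probability vector. Hoeffding's lemma gives
$$F(w+e)\le F(w)+\langle\nabla F(w),e\rangle+\|e\|^2/(2t).\tag{2}$$

Put $\alpha=t/\sqrt H$, $\beta=\min\{1,t\sqrt H\}$ and $K_0=H/(t^2\beta)=\max\{H/t^2,\sqrt H/t^3\}$. Then
$$\alpha^2/t=\kappa\le\alpha,\qquad \beta/K_0\le t^4,\qquad 1/(\alpha K_0)\le t^2.$$
Draw two independent samples of the stated size, with empirical laws $\hat P$ and $\tilde P$.

**Step 1: three kinds of states.** Call $s$ *light* if $\hat P(s)\le\alpha$, *heavy* if $\hat P(s)>\beta$, and *medium* otherwise. Let $c=1/180$. By Bernstein's inequality, with probability $1-p'/2$ every state satisfies
$$|\hat P(s)-P(s)|\le\tfrac c4\big(\sqrt{P(s)/K_0}+1/K_0\big).$$
Since $1/K_0\le\alpha$, every state has $P(s)\le\bar p(s):=2\max\{\hat P(s),\alpha\}$. Medium states satisfy $P(s)/2\le\hat P(s)\le2P(s)$ and $|\hat P(s)-P(s)|\le c\sqrt{P(s)/K_0}$. There are at most $1/\alpha$ of them. Hence
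$$\max_{\rm medium}|\hat P-P|\le2ct^2,\qquad\sum_{\rm medium}\frac{(\hat P-P)^2}{P}\le c^2t^2.\tag{3}$$

**Step 2: candidates.** For each pair $y,\lambda\in G$, put $\ell_\lambda(v)=\langle\lambda,v\rangle-t\|v-y\|^2$ and $\chi(v)=(v,\|v-y\|^2)$. Prune each set to
$$V'(s)=\{u\in V(s):\ \ell_\lambda(v)-\ell_\lambda(u)\le\bar p(s)\|v-u\|^2/t+\kappa\ \text{ for all }v\in V(s)\}.$$
This set contains the maximizers of $\ell_\lambda$, so it is nonempty. A *candidate* for $(y,\lambda)$ consists of three parts:

- on light states, a simple selection from $V'$ (Lemma 3);
- on medium states, a selection from $V'$ listed by Lemma 2 for the sum $\sum\hat P(s)\chi(f(s))$, with accuracy $\kappa$;
- on heavy states, any selection from $V$.

The logarithm of the total number of candidates is $O(\beta^{-1}d^2\log(S/\eta))$.

**Step 3: a good candidate exists.** Fix $g,y,\tau$. Put $M(f)=P\|f-y\|^2$ and $\Psi(f)=F(\tau-Pf)+tM(f)$. Let $g^\circ$ minimize $\Psi$ among the selections that equal $g$ on heavy states. Let $\lambda^*=\nabla F(\tau-Pg^\circ)$ and $\ell=\ell_{\lambda^*}$. Where $P(s)=0$, choose $g^\circ(s)$ to maximize $\ell$. By (2), every selection $f$ satisfies
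$$\Psi(f)-\Psi(g^\circ)\le P\ell(g^\circ)-P\ell(f)+\|Pf-Pg^\circ\|^2/(2t).\tag{4}$$

Apply (4) to a change of $g^\circ$ at a single non-heavy state. By minimality,
$$\ell(v)-\ell(g^\circ(s))\le P(s)\|v-g^\circ(s)\|^2/(2t)\qquad\text{for all }v\in V(s).$$
Let $\lambda$ be $\lambda^*$ rounded down to $G$. Rounding changes differences of $\ell$ by at most $d\eta\le\kappa$. So for this $(y,\lambda)$, we have $g^\circ(s)\in V'(s)$ at all non-heavy states, and
$$|\ell(u)-\ell(v)|\le\bar p(s)\|u-v\|^2/t+2\kappa\qquad\text{for }u,v\in V'(s).\tag{5}$$

Choose a candidate $f$ as follows. It equals $g$ on heavy states. On medium states, its sum $\sum\hat P\chi(f)$ is within $\kappa$ of that of $g^\circ$. On light states, it is given by Lemma 3 for $g^\circ$ and the true weights $P$.

Let $D=\sum_{\rm medium}P\|f-g^\circ\|^2$. The last coordinate of $\chi$ and the factor-two bounds of Step 1 give $\sum_{\rm medium}P\|g^\circ-y\|^2\le4M(f)+2\kappa$. Hence $D\le10M(f)+4\kappa$.

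At most $d+1$ light states are exceptional in Lemma 3, and each has mass at most $2\alpha$. By (3) and Cauchy–Schwarz,
$$\|Pf-Pg^\circ\|\le\kappa+ct\sqrt D+2(d+1)\alpha.$$
So the last term of (4) is at most $c^2tD+O(d^2\kappa)$.

It remains to bound $P\ell(g^\circ)-P\ell(f)$. Note that $\ell$ is linear in $\chi$. By (5), the light states contribute at most $(d+1)\,2\alpha\,(2\alpha/t+2\kappa)=O(d\kappa)$. On medium states $\bar p\le4P$, so by (3) and (5) they contribute at most
$$2\kappa+\sum_{\rm medium}|P-\hat P|\big(\bar p\,\|f-g^\circ\|^2/t+2\kappa\big)\le8ctD+6\kappa.$$
Altogether $\Psi(f)\le\Psi(g^\circ)+9ctD+O(d^2\kappa)$. Since $90c=1/2$ and $\Psi(g^\circ)\le\Psi(g)$,
$$F(\tau-Pf)+\tfrac t2M(f)\le\Psi(g)+O(d^2\kappa).\tag{6}$$

**Step 4: certification.** The candidates are independent of $\tilde P$. Put $\tilde M(f)=\tilde P\|f-y\|^2$. Each coordinate of $f$, and also $\|f-y\|^2$, has variance at most $M(f)$. The sample size exceeds a large constant times $H/t^2$ times the logarithm of the number of candidates divided by $p'$. So Bernstein's inequality and a union bound give, with probability $1-p'/2$, for all candidates,
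$$\|\tilde Pf-Pf\|\le tM(f)/20+\kappa,\qquad|\tilde M(f)-M(f)|\le M(f)/2+1/H.$$
Set $z(f)=\tilde Pf-t\tilde M(f)/10-2\kappa$. Then
$$Pf-tM(f)/5-4\kappa\le z(f)\le Pf.$$
Together with (6), this proves both claims for the list of all candidates.

To keep the list short, retain only the heavy parts listed by Lemma 2 for $\sum_{\rm heavy}\tilde P\chi(f)$, with accuracy $\kappa$. This changes the attainable vectors $z$ by at most $2\kappa$. ∎

### A.3 Proof of Theorem 3

Validity follows by backward induction. The policies chosen by an option have nonnegative expected profile that is at least $Pf+w\ge z+w$.

We use two facts about covering. First, all elements of $\mathcal W$ are nonpositive. So the covered vectors include $0$, and they are closed under decreasing coordinates and under taking positive parts. At time $H$, the true profile is covered.

Second, every $w$ with $F(w)\le-2\eta$ is dominated by an element of $\mathcal W$. To see this, raise its coordinates to at least $-\lceil\ln(d/\eta)\rceil$ and round them up. The sum of exponentials is then at most $e^{-\eta/t}+\eta\le1$.

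**Lemma 4.** *There is $\kappa'=O(d^2\kappa)$ with the following property. At a node, suppose that vectors $\gamma_a(s')\le1$ are covered at the respective successors. For any centres $c_a\in\mathbb R^d$, put*
$$\bar\gamma_a=P\gamma_a-2t\,P\|\gamma_a-c_a\|^2-\kappa',$$
*where $P$ is the successor law for $a$. Then $\Phi(x,\bar\gamma)$ is covered for every $x$.*

*Proof.* Fix $w\in\mathcal W$ and $a$. Clip $\gamma_a$ and $c_a$ to $[0,1]^d$ and round them down, obtaining a selection $g$ and a point $y\in G$. Then $g\ge\gamma_a-\eta$ and $P\|g-y\|^2\le2P\|\gamma_a-c_a\|^2+2\eta^2$.

Apply Theorem 2 with $\tau=\bar\gamma_a+w+3\eta$. For suitable $\kappa'$, some listed pair has $F(\tau-z)\le F(w)-2\eta\le-2\eta$. Hence some $w'\in\mathcal W$ satisfies $z+w'\ge\tau$, so some option for $a$ dominates $\tau$. (Clipping does no harm, as $z+w'\le Pf\le1$.) Lemma 1 now gives an entry that dominates $\Phi(x,\bar\gamma)+w$. ∎

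Fix $\pi$, and write $h$ for the length of a history $\zeta$.

**One coordinate.** Let $e_k$ be a unit vector, and let $\psi(u)=u+8tu^2$. On $[0,1]$, $\psi$ is convex, increasing and 2-Lipschitz. We claim that
$$\big(\psi(v_k(\zeta))-8t-(H-h)\kappa'\big)e_k$$
is covered at the node of $\zeta$. This holds at $h=H$.

For the inductive step, let $\sigma^2$ be the variance of $v_k(\zeta as')$. The mean of $\psi(v_k(\zeta as'))$ is $\psi(v_k(\zeta,a))+8t\sigma^2$. Its mean squared distance from $\psi(v_k(\zeta,a))$ is at most $4\sigma^2$. So the term $8t\sigma^2$ pays the charge in Lemma 4. Jensen's inequality and (1) give the claim in coordinate $k$, and taking positive parts handles the other coordinates.

With $\omega=8t+H\kappa'$, it follows that
$$(v_k(\zeta)-\omega)\,e_k\ \text{ is covered for all }\zeta\text{ and }k.\tag{7}$$

**Assigning responsibility.** Put $Z(\zeta)=2d-\|v(\zeta)\|_2^2\in[d,2d]$, and define $Z(\zeta,a)$ from $v(\zeta,a)$ in the same way. Given $\zeta$ and $a$, let $Z_j$ be the mean of $Z(\zeta,\cdot)$ when $a_1,\dots,a_j$ are fixed and the remaining actions are drawn from $\pi(\zeta)$. Thus $Z_n=Z(\zeta,a)$. By (1), $0\le v(\zeta)\le\mathbb E_av(\zeta,a)$, so $Z_0\le Z(\zeta)$.

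Let $X_j=1$ at the root, and let
$$X_j(\zeta as')=X_j(\zeta)\,Z_j/Z_{j-1}.$$
This ratio is at most 2 and does not depend on $s'$. It has mean one whenever agent $j$ follows $\pi_j$, whatever the other agents play.

**All coordinates.** For histories with $\max_jX_j\le2/t$, define
$$R(\zeta)=\ln\frac{Z(\zeta)}d+\sum_j\ln\frac2{tX_j(\zeta)}\ \ge0,$$
$$\gamma_k(\zeta)=v_k(\zeta)-\omega-(H-h)\kappa'-16dt\,R(\zeta)-t\sum_{j:\,n+j\ne k}X_j(\zeta).$$
We show by backward induction that $\gamma(\zeta)$ is covered. This is clear at $h=H$. If some $X_j(\zeta)\ge1/t$, then all coordinates other than $n+j$ are nonpositive, and (7) applies.

Otherwise the induction hypothesis applies to all successors. Fix $a$, and let $\sigma^2=P\|v(\zeta a\cdot)-v(\zeta,a)\|_2^2$. Then $PZ(\zeta a\cdot)=Z_n-\sigma^2$. Concavity of the logarithm and telescoping of the ratios give
$$PR(\zeta a\cdot)\le R(\zeta)-\sigma^2/(2d).$$

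Up to a vector independent of $s'$, $\gamma(\zeta as')$ is the image of $v(\zeta as')$ under the map $v\mapsto v-16dt\ln(2d-\|v\|_2^2)$. This map has Lipschitz constant at most $1+32dt\le2$. Taking the corresponding image of $v(\zeta,a)$ as centre, the charge in Lemma 4 is at most $8t\sigma^2+\kappa'$. The decrease of $R$ pays the first term. Hence
$$\bar\gamma_{a,k}\ge v_k(\zeta,a)-\omega-(H-h)\kappa'-16dt\,R(\zeta)-t\sum_{j:\,n+j\ne k}X_j(\zeta)\frac{Z_j}{Z_{j-1}}.$$
In coordinate $k$ of $\Phi(\pi(\zeta),\cdot)$, every agent $j$ in the last sum follows $\pi_j$. So each ratio averages to one, and $\Phi(\pi(\zeta),\bar\gamma)\ge\gamma(\zeta)$. This completes the induction.

At the root, $\gamma\ge v^\pi-O(n^2t\ln(1/t))$. Finally, $\mathcal W$ contains a vector dominating $-(t\ln d+2\eta)$, which gives the required entry. ∎

## B Proof of Theorem 4

Let $T$ be an episode budget, and put $\Gamma=S\ln(TH+1)+\ln(2NTH/p)+2$. For a row visited $k$ times, let $\hat P$ be its empirical law (arbitrary if $k=0$), and let $b=\Gamma/\max\{1,k\}$. Before each episode, compute $W_H=1$ and
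$$W_h(s)=\min_a\big(\hat PW_{h+1}-7b\big)_+,$$
where $\hat P$ and $b$ belong to the row of $(h,s,a)$. Stop if $1-W_0(s_0)\le\xi^2/4$. Otherwise run one episode with the minimizing actions.

The method of types gives $\Pr[\mathrm{KL}(\hat P\|P)>x]\le(k+1)^Se^{-kx}$ for $k$ samples. So, with probability $1-p/2$, every row satisfies $\sum(\sqrt P-\sqrt{\hat P})^2\le b$ at all times. Assume this event.

**An inequality.** Let $P'$ be a distribution and $R$ a nonnegative measure with $\sum(\sqrt R-\sqrt{P'})^2\le b$. Let $W$ take values in $[0,1]$, and put $\mu=P'W$ and $\sigma^2=R(W-\mu)^2$. We have
$$|R-P'|\le2\sqrt R\,|\sqrt R-\sqrt{P'}|+(\sqrt R-\sqrt{P'})^2,$$
so $|R(W-\mu)|\le2\sigma\sqrt b+b$. Expanding $W^2$ around $\mu$ gives
$$RW^2\ge\mu^2R(\mathcal S)+\sigma^2-4\mu\sigma\sqrt b-2\mu b\ge\mu^2R(\mathcal S)-6\mu b.\tag{8}$$

**Accuracy.** The affinity of two laws is the sum of the square roots of their pointwise products. We claim that, for any policy and any history ending in $s$ at time $h$, the true and estimated continuation laws have affinity at least $W_h(s)^2$.

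For the inductive step, apply (8) with $P'=\hat P$ and $R=\sqrt{P\hat P}$, whose mass is at least $1-b/2$. For every action this gives $RW_{h+1}^2\ge(\hat PW_{h+1}-7b)_+^2$, which proves the claim. On stopping, the total variation distance is therefore at most $\sqrt{1-W_0(s_0)^4}\le\xi$.

**Termination.** Along the minimizing actions, define $Y_H=1$ and $Y_h(s)=(1-19b)_+PY_{h+1}$. We claim $W_h\ge2Y_h^2-1$. This is trivial unless $2Y_h(s)^2>1$. In that case $19b<1$, and $\mu=PY_{h+1}$ satisfies $2\mu^2>1$. By induction and (8) with $R=\hat P$ and $P'=P$,
$$W_h(s)\ge2\mu^2-1-19b\ge2\mu^2(1-19b)-1\ge2Y_h(s)^2-1.$$

For an episode, let $X=\min\{1,19\sum_hb\}$, summed over the rows it visits. Then $1-W_0\le4(1-Y_0)\le4\,\mathbb EX$. So every executed episode has conditional mean $\mathbb EX>\xi^2/16$.

A row whose count rises from $k$ to $k'$ contributes at most $38\Gamma\log_2\frac{1+k'}{1+k}$ to $X$, because $\min\{1,u\}\le\log_2(1+u)$. Thus $\sum X\le38\Gamma N\log_2(1+TH)$. Since $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, with probability $1-p/2$ the conditional means sum to at most $2\sum X+2\ln(2/p)$. The procedure therefore stops within a suitable budget $T=\tilde O(SN/\xi^2)$. ∎

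## C Proof of Theorem 1

It suffices to establish two properties in the true game:

1. The policy of each root entry $u$ has profile at least $u-\delta/4$.
2. For every $\pi$, some root entry dominates $v^\pi-\delta/4$.

By the first, any entry that passes the test in step 3 of Algorithm 1 yields an $\epsilon$-Nash equilibrium. By the second, every $(\epsilon-\delta)$-Nash equilibrium has a corresponding entry that passes the test. Together they bound the welfare loss by $\delta/2$.

**Part (a).** We first discover states, in increasing order of $h$. For each $s$ seen at time $h$ and each $a$, draw batches of $\lceil(8H/\delta)\ln(4SAH/p)\rceil$ samples until a batch shows no new state for time $h+1$. There are at most $2SAH$ batches. So, with probability $1-p/2$, each of these rows gives mass at most $\delta/(8H)$ to unseen states.

Redirect the unseen states to an absorbing sink, and let policies act arbitrarily once such a state is reached. By coupling, this changes every profile by at most $\delta/8$.

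Run the construction of Section 4 in the redirected game. Take $t=\delta/(Cn^2\ln(2n/\delta))$ with $C$ large, so that the error in Theorem 3 is at most $\delta/8$. Take $p'=p/(2H(S+1)A|Q|)$. The sets $V(s')$ used at time $h$ depend only on the samples for later times, so Theorem 2 applies conditionally on those samples. A union bound gives both properties. Each of the at most $SAH$ triples uses $\tilde O(H/\delta^2+\sqrt H/\delta^3)$ samples.

**Part (b).** Apply Theorem 4 with $\xi=\delta/8$. All profiles in the true and estimated games then agree within $\delta/8$.

Take $\eta=1/\lceil32H/\delta\rceil$. As options, use the sums $\sum_{s'}\hat P(s')u(s')$ listed by Lemma 2 with accuracy $\eta$, where $u(s')$ ranges over the successor menus. The menus are valid in the estimated game. By (1) and Lemma 1, each step loses at most $4\eta$ against any policy, for a total of at most $\delta/8$. Both properties follow. ∎

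## D Proof of Theorem 5

### D.1 Finding Planted Arms

Suppose there are $N$ sites with $k$ arms each. At each site, one arm is independently and uniformly chosen to be *planted*. Given these choices, the arms produce independent sample sequences, with one law for planted arms and another for the rest.

**Lemma 5.** *Suppose $k\ge1/c$, and suppose the laws of the first $K$ samples of the two kinds of arm are within total variation distance $c$. Let a learner draw at most $c^2Nk(K+1)$ samples in expectation and output a subprobability vector on the arms of each site. Then the expected weight of the planted arm, averaged over sites, is at most $4c$.*

*Proof.* Fix a site and put $B=ck(K+1)$. For each arm $a$, define $Z_a$ as follows.

- It is 1 if sample $K+1$ of $a$ is requested within the first $B$ requests at this site.
- It is the output weight of $a$ if the learner halts without ever requesting that sample.
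- It is 0 otherwise.

The weight of $a$ is at most $Z_a$ plus the indicator that the site receives more than $B$ requests. By Markov's inequality, the mean of this indicator, averaged over sites, is at most $c$.

The variable $Z_a$ depends on arm $a$ only through its first $K$ samples. So its mean when $a$ is planted exceeds by at most $c$ its mean when nothing is planted at this site. Finally, $\frac1k\sum_aZ_a\le(1+B/(K+1))/k\le2c$ always. ∎

In the games below, $A_1=\{0,\dots,k\}$ with $k=\lfloor A/2\rfloor-1$, and $A_2=\{0,1\}$. The arms are $1,\dots,k$. There are $\lfloor S/2\rfloor$ states called *hubs*, and a site is a hub at a given time.

### D.2 The Bound $\Omega(SAH^2/\delta^2)$

Both agents want to reach one goal state. At each time $1,\dots,H-1$, unless it has ended, play is at a uniformly random hub. It then ends with probability $1/H$. If it ends, it reaches the goal with probability $1/2+8\delta$ when agent 1 played the planted arm, and with probability $1/2$ otherwise.

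Always playing the planted arm is an exact equilibrium. So a solution ends through another action with probability at most $1/8$. Play ends with probability at least $1/2$. Hence a solution plays the planted arm with average conditional probability at least $3/8$ over the sites. These conditional probabilities can be computed from the policy alone.

The two sample laws have KL divergence $O(\delta^2/H)$. By Pinsker's inequality, Lemma 5 applies with a small constant $c$ and $K=\Omega(H/\delta^2)$. This gives the bound.

### D.3 The Hard Games

Let $T$ be the largest odd integer with $3T+1\le H$. For a large constant $C_0$, put
$$r=\lceil\log_2S\rceil+C_0,\qquad\theta=6000\,\delta\sqrt{r/T},\qquad L=\Big\lfloor\min\Big\{\frac S8,\ \frac1{64Tr\theta}\Big\}\Big\rfloor.$$
If $L<18r^3\ln(200SAH)$, then $\min\{S,1/(\delta\sqrt H)\}$ is polylogarithmic, and D.2 proves the theorem. Assume otherwise.

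**Rules.** There are $T$ rounds of three steps each. A round starts at a uniformly random hub.

- Playing 0 at a hub means *quitting*. If both agents play 0, only agent 1 counts as quitting.
- If nobody quits, agent 1's arm leads to one of $2L$ *leaves* $(l,\pm)$, with probabilities $(1\pm\theta X_l)/(2L)$. The numbers $X_l\in[-r,r]$ depend on the site and the arm.
- At a leaf, the action $(1,1)$ leads to a state that awards agent 1 a point, and $(0,0)$ does the same for agent 2. Any other action causes *failure*, which ends the rounds.
- After agent $i$ quits, the current point and all later points are awarded by independent coins. Each goes to agent 1 with probability $1/2+\alpha_i$, where $\alpha_i$ is fixed below.
- At time $3T+1$, a *bonus* state is visited with probability $1/2$, whatever has happened.

Besides hubs and leaves, this needs a constant number of states. Agent $i$'s specification is
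$$\big(\texttt{achieve}\ \text{bonus}\ \ \texttt{or}\ \ ((\texttt{achieve}\ b_i;\dots;\texttt{achieve}\ b_i)\ \texttt{ensuring}\ \text{nofail})\big)\ \texttt{ensuring}\ \text{noquit}_{3-i}.$$
Here $b_i$ marks a point for agent $i$ and is repeated $(T+1)/2$ times. The product automaton has $O(H^2)$ states.

Let $W_i$ be the event that agent $i$ has a majority of the $T$ points, there is no failure, and the other agent does not quit. Then
$$2J_i=\Pr[\text{the other agent does not quit}]+\Pr[W_i].$$
Hence the welfare is at most $\frac34-\frac14\Pr[\text{quit or failure}]$.

**The prior.** For $b\in\{0,1\}$, let $\nu_b(j)=2^{1-2r}\binom{2r}{r+j}$ on the integers $j\equiv b\pmod2$. Draw the $X_l$ independently, from $\nu_1$ for planted arms and from $\nu_0$ otherwise.

The sum $\sum_j(-1)^j\binom{2r}{r+j}f(j)$ is the $r$-th power of the operator $f(j)\mapsto2f(j)-f(j+1)-f(j-1)$, applied to $f$ and evaluated at 0. This operator lowers the degree of a polynomial by two, and it sends $|j|$ to $-2\cdot\mathbf 1[j=0]$. So $\nu_0$ and $\nu_1$ have equal moments of order below $2r$, and
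$$\mathbb E_{\nu_1}|X|-\mathbb E_{\nu_0}|X|=4^{1-r}\binom{2r-2}{r-1}\ge\frac1{2\sqrt r}.$$

Let $\Delta=\theta\sum_l|X_l|/(2L)$ be the total variation distance of an arm's leaf law from uniform. Let $3\gamma$ be the difference between its means under $\nu_1$ and $\nu_0$. Then $\gamma\ge\theta/(12\sqrt r)=500\delta/\sqrt T$. Put
$$\alpha_0=\mathbb E_{\nu_0}\Delta+\gamma,\qquad\alpha_1=\alpha_0+\gamma,\qquad\alpha_2=\alpha_0+3\gamma\le r\theta.$$
By Hoeffding's inequality and the lower bound on $L$, with probability at least $0.99$ all planted arms have $\Delta\in[\alpha_1,\alpha_2]$ and all other arms have $\Delta\le\alpha_0$. Call such a game *typical*.

A typical game has an exact equilibrium of welfare $3/4$. Nobody quits, and agent 1 plays the planted arm. He receives the point at the more likely leaf of each pair, with ties broken arbitrarily. At all other leaves, and after any other arm, agent 2 receives the point. Quitting or changing arms cannot raise the deviator's chance in any round, and deviating at a leaf causes failure.

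**Indistinguishability.** Take $K=\lfloor L/(r\theta)^2\rfloor$ samples from one arm. The pair indices $l$ are uniform and independent of the $X_l$. Suppose $n_l$ samples fall in pair $l$. Their signs $y$ have density $\sum_I\theta^{|I|}\,\mathbb EX^{|I|}\prod_{i\in I}y_i$ relative to the uniform law.

By Parseval's identity and the matching moments, the two sign laws are within total variation distance $\big(\sum_{j\ge2r}\binom{n_l}j(r\theta)^{2j}\big)^{1/2}$. Also $\mathbb E\binom{n_l}j\le(K/L)^j/j!$. Summing over pairs and using Jensen's inequality, the two laws of the $K$ samples are within distance
$$L\Big(\sum_{j\ge2r}1/j!\Big)^{1/2}\le2L\,2^{-r}\le2^{-C_0}.\tag{9}$$

### D.4 A Solution Finds Many Planted Arms

Let $\pi$ be an $(\epsilon,\delta)$-solution of a typical game. Then $\Pr[\text{quit or failure}]\le4\delta$, and no deviation raises $2J_i$ by more than $4\delta$.

Suppose $j$ rounds remain and agent 1 needs $g$ more points. Define
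$$U_\alpha=\Pr[\mathrm{Bin}(j,\tfrac12+\alpha)\ge g],\qquad D_\alpha=\Pr[\mathrm{Bin}(j-1,\tfrac12+\alpha)=g-1].$$
Write $U=U_{\alpha_0}$ and $D=D_{\alpha_0}$. We have $\partial_\alpha U_\alpha=jD_\alpha$. Since $r\theta\le1/(64LT)$, $D_\alpha$ varies by at most a factor of 2 on $[0,r\theta]$. Therefore
$$U_{\alpha_2}-U\le\frac D{16L},\qquad D\le\frac2{\sqrt j},\qquad U_{\alpha_1}^{\rm start}-U^{\rm start}\ge\frac{\gamma\sqrt T}4.\tag{10}$$

Consider a history ending at a hub. Let $U^a$ be the expected value of $U$ after this round if $(a,1)$ is played and $\pi$ is followed at the leaf, counting failure as 0. Call arm $a$ *generous* if $U^a\ge U+D/(8L)$.

**Arms that are not generous.** At a leaf, let $g_1$ and $g_2$ be the probabilities that agents 1 and 2 receive the point. Independence and Cauchy–Schwarz give $\sqrt{g_1}+\sqrt{g_2}\le1$. So the failure probability at this leaf is at least $2\sqrt{g_1}(1-\sqrt{g_1})\ge\frac12\min\{g_1,1-g_1\}$.

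For arm $a$, let $u$ be the probability that agent 1 receives the point, and let $\rho$ be the probability of failure in this round. Let $Y$ be the set of leaves with $g_1\ge1/2$. Then
$$\Big|u-\frac{|Y|}{2L}\Big|\le\Delta+2\rho,\qquad-\rho\le U^a-U-(u-\tfrac12-\alpha_0)D\le0.$$
If $|Y|\le L$, then $U^a-U\le(\Delta-\alpha_0)D+2\rho$. If $|Y|>L$, then $U^a-U\ge D/(4L)-3\rho$. For an arm that is not generous, this forces $3\rho\ge D/(8L)>U^a-U$. In both cases, an arm that is not generous satisfies
$$U^a-U\le3\gamma D\,\mathbf 1[a\text{ is planted}]+3\rho.\tag{11}$$

**Generous arms.** Let $E$ be the event that play reaches a hub history with a generous arm, whether or not $\pi$ uses that arm. Evaluate $U$ and $D$ at the first such history. Consider two deviations that start there.

- Agent 1 plays the generous arm, follows $\pi$ at the leaf, and quits at the next hub, if there is one.
- Agent 2 quits at once.

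Under either deviation, the other agent quits with probability at most $4\delta$. This costs at most $4\delta$ in each of the two terms of $2J_i$. Using $U_{\alpha_1}\ge U$ and (10), the equilibrium conditions give
$$\Pr[E\cap W_1]\ge\mathbb E\Big[\mathbf 1_E\Big(U+\frac D{8L}\Big)\Big]-12\delta,\qquad\Pr[E\cap W_2]\ge\mathbb E\Big[\mathbf 1_E\Big(1-U-\frac D{16L}\Big)\Big]-12\delta.$$
The events $W_1$ and $W_2$ are disjoint. Adding the two inequalities yields $\mathbb E[\mathbf 1_ED/(16L)]\le24\delta$. The second one then gives
$$\Pr[E\cap W_1]\le\mathbb E[\mathbf 1_EU]+36\delta.\tag{12}$$

**Conclusion.** Follow $U$ from round to round. Stop at the first history with a generous arm, and set $U$ to 0 after an earlier quit or failure. By (12), $\Pr[W_1]$ exceeds the expected final value by at most $40\delta$.

Let $\mu_j$ be the probability that the planted arm is used when $j$ rounds remain. Summing (11) and using (10),
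$$\Pr[W_1]\le U^{\rm start}+6\gamma\sum_j\frac{\mu_j}{\sqrt j}+52\delta\le U^{\rm start}+12\gamma\Big(\sum_j\mu_j\Big)^{1/2}+52\delta.$$
The last step uses $0\le\mu_j\le1$. Agent 1 can also quit in the first round, so $\Pr[W_1]\ge U_{\alpha_1}^{\rm start}-4\delta$. With (10) and $\gamma\sqrt T\ge500\delta$, these bounds give $\sum_j\mu_j\ge T/96^2$.

Now run $\pi$ in the known game in which all $X_l=0$. Give each arm at each site the probability that it is used there, multiplied by the number of hubs. These weights depend only on $\pi$, and they sum to at most 1 at each site. A trajectory is at most $(1+r\theta)^T\le2$ times as likely in the true game as in the known one. So the planted arms have average weight at least $1/(2\cdot96^2)$.

With probability at least $0.99\cdot\frac23$, the game is typical and the algorithm returns a solution. The expected average weight is therefore at least an absolute constant. Apply Lemma 5 with a sufficiently small constant $c$, and choose $C_0$ in (9) accordingly. The algorithm must draw
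$$\Omega\big(STA(K+1)\big)=\Omega\Big(\frac{SAH^2L}{\delta^2r^3}\Big)$$
samples in expectation. Since $L=\tilde\Omega(\min\{S,1/(\delta\sqrt H)\})$, this and D.2 prove the theorem. ∎
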